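\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gD}{\mathcal{D}}

\title{Marital Stability With Committed Couples:\\ A Short Proof of the Revealed Preference Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Freer and Surana characterize the household consumption data that are compatible with a stable, finite marriage market in which some couples need mutual consent to divorce. Their conditions are path consistency when divorcing spouses cannot pay each other, and path monotonicity when they can. We give one short proof of both theorems. Necessity uses only the monotonicity of utilities, and needs no Pareto frontiers or supporting hyperplanes. Sufficiency follows from an Afriat-type utility function and a single inequality. The theorems concern strictly increasing utilities and strictly positive personalized prices. The same proof covers weakly monotone utilities if personalized prices may be zero.
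\end{abstract}

\section{Introduction}

Surveys usually record what a household buys but not how its members divide it. Since \citet{becker1973}, the marriage market has served as a source of restrictions on this division, because a spouse who receives too little may leave. \citet{cherchye2017a} turned this idea into revealed preference inequalities for markets with unilateral divorce, and \citet{cherchye2017b} showed that those inequalities are also sufficient.

\citet{freer2025} allow some couples to be committed, so that neither spouse can leave unless the other agrees. A deviation may then require a whole chain of remarriages. Their two main theorems characterize stability, without and with payments between divorcing spouses, through the weights along paths in a directed graph. The weights depend on unobserved personalized (Lindahl) prices for public goods, and the main task is to produce these prices.

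Freer and Surana derive the prices from preferences. For each potential couple they select an efficient allocation that leaves the man indifferent, take supporting hyperplanes at that allocation, and distinguish the ways in which a path can fail to block. With transfers, they also redistribute money along the path, appealing to the continuity of Pareto frontiers in income.\footnote{Prices obtained in this way may depend on the transfers, and hence on the path, whereas path monotonicity asks for one price system that serves all paths. The issue does not arise below, where prices are fixed before a path is selected.} We know of no other proof of the two theorems.

This paper reads the prices directly from the data. For each public good, we charge almost the whole price to the partner who currently consumes more of it. The weight of a potential couple is then almost the extra money it needs to give both partners at least what they have now. If a path violates the relevant condition, its households can afford to do so and to give someone more. They therefore block, whatever their increasing utilities may be. For the converse, we take each utility to be a minimum of affine functions. Both directions of both theorems rest on one accounting identity, and no external result is invoked.

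Several ingredients come from earlier work. The minimum of affine functions is the construction of \citet{afriat1967}. It replaces the kinked, additively separable utilities that Freer and Surana use. The passage from coalitions to paths and the cancellation of transfers along a path are Freer and Surana's ideas, and we reprove them in one paragraph. We also claim no novelty for the coordinatewise maximum of two public bundles, which we recall from the unilateral divorce conditions of \citet{browning2021}.\footnote{This last attribution is from memory.} Our contribution is to notice that one small perturbation of the prices attaining this maximum handles all paths, all transfers and all ties at once.

Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states the conditions and the theorems, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

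\section{Stable Marriage with Committed Couples}
\label{sec:model}

The model is that of \citet{freer2025}, in notation that treats couples and singles alike.

\subsection{Preliminaries}

\paragraph{Marriage Market and Committed Couples.}
A matching $\sigma$ pairs a finite set of men $M$ one-to-one with a finite set of women $W$. We call its pairs the \emph{current couples}. Those in a given set $\gV$ are \emph{committed}. The set $H$ of potential \emph{households} consists of all pairs $\{m,w\}$ with $m\in M$ and $w\in W$, and all singletons $\{i\}$ with $i\in M\cup W$.\footnote{Freer and Surana write a singleton as a pair with a virtual partner, $(m,\emptyset)$ or $(\emptyset,w)$. To exclude the option of living alone, delete the singletons from $H$. The proofs do not change.}

\paragraph{Consumption, Incomes and Prices.}
There are $k\ge1$ private goods and $K\ge1$ public goods. Household $h$ has income $y_h>0$ and faces prices $p_h\in\R^k_{++}$ and $P_h\in\R^K_{++}$. A \emph{plan} $z$ for $h$ gives each member $i$ a bundle $z^i=(\tilde q^i,\tilde Q)\in\R^k_+\times\R^K_+$, where the public part $\tilde Q$ is common to the members. Its cost is
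\[
e_h(z)=p_h\sum_{i\in h}\tilde q^i+P_h\tilde Q .
\]
An \emph{allocation} consists of $\sigma$ and, for each current couple, a plan that costs at most its income. We write $x^i=(q^i,Q^i)$ for the bundle of individual $i$ in the allocation.

\paragraph{Preferences.}
Individual $i$ has a continuous, monotone and concave utility $u^i:\R^{k+K}_+\to\R$. \emph{Monotone} means strictly increasing: $u^i(x')>u^i(x)$ whenever $x'\ge x$ and $x'\ne x$. Freer and Surana do not define the term. Proposition~\ref{prop:weak} treats the usual weaker meaning and shows why their statements call for the strict one.

\subsection{Core}

\paragraph{Permissible Coalition.}
A coalition is a group of individuals together with a rematching among them. We identify it with the set $F\subseteq H$ of pairwise disjoint households that it forms. It is \emph{permissible} if it contains both spouses or neither spouse of every committed couple.

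\paragraph{Transfers.}
Transfers for $F$ specify, for each current couple $c$, a payment $t_c\in\R$ from the husband to the wife, with $t_c=0$ unless both are in the coalition. The \emph{net receipt} $\tau_h$ of $h\in F$ is the payment received by its woman minus the payment made by its man. A missing partner contributes zero.

\paragraph{Blocking Coalition.}
Household $h$ is \emph{weakly blocking} at $\tau_h$ if it has a plan $z$ with
\[
e_h(z)\le y_h+\tau_h\qquad\text{and}\qquad u^i(z^i)\ge u^i(x^i)\ \text{ for all } i\in h .
\]
It is \emph{blocking} at $\tau_h$ if some such plan makes a member strictly better off. A coalition \emph{blocks} with given transfers if all its households are weakly blocking, and at least one is blocking, at their net receipts.

\begin{defn}
An allocation is in the {\bf core} if no permissible coalition blocks with zero transfers. It is in the {\bf core with transfers} if no permissible coalition blocks with any transfers.
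\end{defn}

\section{Revealed Preferences}
\label{sec:results}

\subsection{Set-up}

\paragraph{Data and Rationalization.}
A data set $\gD$ lists $M$, $W$, $\gV$, $\sigma$, all prices and incomes, and an affordable aggregate bundle $(q_c,Q_c)$ for each current couple $c$. A \emph{split} is a choice of vectors $q^i\in\R^k_+$ with $\sum_{i\in c}q^i=q_c$ for every $c$. Setting $Q^i=Q_c$ for $i\in c$ turns a split into an allocation.

\begin{defn}
A data set is {\bf rationalizable as a core (with transfers) allocation} if, for some split and some continuous, monotone and concave utilities, this allocation is in the core (with transfers).
\end{defn}

\paragraph{Graph Representation.}
Take the current couples as vertices and the households as directed edges. The edge $\{m,w\}$ runs from the couple of $m$ to the couple of $w$, and is a loop if $w=\sigma(m)$. The edge $\{m\}$ runs from the couple of $m$ to a virtual vertex, and $\{w\}$ runs from a virtual vertex to the couple of $w$. Each singleton has its own virtual vertex, which counts as non-committed and has transfer zero. An edge $h$ from $c$ to $c'$ thus has net receipt $\tau_h=t_{c'}-t_c$.

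A \emph{path of remarriages} is a nonempty sequence of edges $\rho=(h_1,\dots,h_{n-1})$, where $h_r$ runs from $c_r$ to $c_{r+1}$ and the vertices are distinct except that $c_1=c_n$ is allowed. The path is \emph{permissible} if it is a cycle ($c_1=c_n$) or if neither $c_1$ nor $c_n$ is committed.

\emph{Personalized prices} are vectors $P^i_h\in\R^K_{++}$, for $h\in H$ and $i\in h$, with $\sum_{i\in h}P^i_h=P_h$. Write $\pi^i_h=(p_h,P^i_h)$. Given a split and personalized prices, the \emph{weight} of edge $h$ is
\[
a_h=\sum_{i\in h}\pi^i_hx^i-y_h .
\]
For a pair, this is Freer and Surana's $a_{m,w}=p_h(q^m+q^w)+P^m_hQ^m+P^w_hQ^w-y_h$. Because personalized prices add up to market prices, every plan $z$ for $h$ satisfies
\begin{equation}
\label{eq:identity}
\sum_{i\in h}\pi^i_h(z^i-x^i)=e_h(z)-y_h-a_h .
\end{equation}

\subsection{Revealed Preference Conditions}

Theorems~\ref{thm:pc} and~\ref{thm:pm} below are Theorems 1 and 2 of \citet{freer2025}.

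\paragraph{Core (without Transfers).}
By \eqref{eq:identity}, a household that spends its own income gains $-a_h$ when bundles are valued at personalized prices. The first condition rules out a permissible path on which some household gains and none loses.

\begin{defn}
A data set satisfies {\bf path consistency} if there are a split and personalized prices for which no permissible path $\rho$ has $a_h\le0$ for all $h\in\rho$ and $a_h<0$ for some $h\in\rho$.
\end{defn}

\begin{thm}
\label{thm:pc}
A data set is rationalizable as a core allocation, by continuous, strictly increasing and concave utilities, if and only if it satisfies path consistency.
\end{thm}

\paragraph{Core with Transfers.}
Transfers move money freely along a path, so only the total gain matters.

\begin{defn}
A data set satisfies {\bf path monotonicity} if there are a split and personalized prices for which no permissible path $\rho$ has $\sum_{h\in\rho}a_h<0$.
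\end{defn}

\begin{thm}
\label{thm:pm}
A data set is rationalizable as a core with transfers allocation, by continuous, strictly increasing and concave utilities, if and only if it satisfies path monotonicity.
\end{thm}

\paragraph{Remarks.}
First, the proof of necessity uses neither continuity nor concavity, and both directions leave the split unchanged. Dropping these two assumptions therefore enlarges neither the class of rationalizable data sets nor the set of splits compatible with a given data set.

Second, call a utility \emph{weakly monotone} if it is nondecreasing and rises strictly when all coordinates rise. The proof covers such utilities too, after a change in the conditions that cannot be avoided.

\begin{prop}
\label{prop:weak}
Both theorems hold with weakly monotone in place of strictly increasing utilities, provided that personalized prices range over $\R^K_+$. Without this proviso, both fail for weakly monotone utilities.
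\end{prop}

\section{Conclusion}
\label{sec:conclusion}

We proved both of Freer and Surana's characterizations from the identity \eqref{eq:identity}. The argument also explains what the conditions test. With strictly increasing utilities, a split can be rationalized unless some permissible coalition can afford to give every member at least his or her current bundle and some member more. Commitment determines which coalitions count, and transfers determine whether the households along a path may pool their budgets.

\appendix
\section{Proofs}

\subsection{Proof of Theorems \ref{thm:pc} and \ref{thm:pm}}

We first relate coalitions to paths.

\begin{lemma}
\label{lem:paths}
(i) A permissible coalition is a union of permissible paths, along each of which the net receipts sum to zero, whatever the transfers.
(ii) A permissible path $\rho$ is a permissible coalition, and any numbers $(\tau_h)_{h\in\rho}$ with sum zero are the net receipts from some transfers for $\rho$.
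\end{lemma}

\begin{proof}
Two distinct edges share an individual exactly when they leave the same vertex or enter the same vertex. Coalitions are therefore the edge sets with all in-degrees and out-degrees at most one, that is, the unions of vertex-disjoint paths (cycles included). A couple has exactly one spouse in the coalition if and only if it is an endpoint of one of these paths that is not a cycle. Hence a coalition is permissible if and only if each of these paths is. Along each of them the net receipts sum to $t_{c_n}-t_{c_1}$, which vanishes because either $c_1=c_n$ or both transfers are zero. Finally, given numbers with sum zero on $\rho$, set $t_{c_r}=\sum_{s<r}\tau_{h_s}$, and $t_c=0$ off the path. These transfers vanish at $c_1$ and $c_n$ and produce the required net receipts.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:pc} and \ref{thm:pm}]
{\bf Necessity.}
Fix a split and utilities that rationalize the data. Let $\bar Q_h$ be the coordinatewise maximum of the vectors $Q^i$, $i\in h$, and put
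\[
b_h=p_h\sum_{i\in h}q^i+P_h\bar Q_h-y_h .
\]
In each pair $h$ and for each public good, assign the fraction $1-\varepsilon$ of its price to the member who currently consumes more of it (either member in a tie), and the fraction $\varepsilon$ to the other. Singles pay the full price. For $0<\varepsilon<1$ these are personalized prices, and $a_h\to b_h$ as $\varepsilon\to0$. Since $H$ has finitely many subsets, we can fix $\varepsilon>0$ so small that every positive sum of the $b_h$ stays positive when the $a_h$ replace them. Equivalently,
\begin{equation}
\label{eq:sign}
\sum_{h\in F}a_h\le0\ \Longrightarrow\ \sum_{h\in F}b_h\le0\qquad\text{for every }F\subseteq H .
\end{equation}
We claim that
\begin{equation}
\label{eq:block}
\text{$h$ is weakly blocking at any $\tau_h\ge b_h$, and blocking if also $\tau_h>a_h$.}
\end{equation}
Indeed, the plan $(q^i,\bar Q_h)_{i\in h}$ costs $y_h+b_h$. Raise all its coordinates by a common amount $\delta\ge0$ to obtain a plan $z$ that costs exactly $y_h+\tau_h$. Then $z^i\ge x^i$ for each $i\in h$, so no member is worse off. If $\tau_h>a_h$, the right side of \eqref{eq:identity} is positive. Thus $z^i\ne x^i$ for some member, who is strictly better off.

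For Theorem~\ref{thm:pc}, suppose that a permissible path has all weights nonpositive and one negative. Applying \eqref{eq:sign} to single edges gives $b_h\le0$ along the path. By \eqref{eq:block} and Lemma~\ref{lem:paths}(ii), the path is a permissible coalition that blocks with zero transfers, a contradiction.

For Theorem~\ref{thm:pm}, suppose that a permissible path $\rho$ has $\sum_\rho a_h<0$. Then $\sum_\rho b_h\le0$ by \eqref{eq:sign}, so there are numbers $\tau_h\ge b_h$ with $\sum_\rho\tau_h=0$. As $\sum_\rho\tau_h>\sum_\rho a_h$, some edge has $\tau_h>a_h$. By \eqref{eq:block} and Lemma~\ref{lem:paths}(ii), $\rho$ is a permissible coalition that blocks with transfers, a contradiction.

\medskip\noindent
{\bf Sufficiency.}
Fix a split and personalized prices that satisfy the relevant condition, and define
\[
u^i(x)=\min_{h\ni i}\ \pi^i_h(x-x^i).
\]
This is a minimum of finitely many affine functions with strictly positive slopes, so it is continuous, strictly increasing and concave. Moreover $u^i(x^i)=0$. By \eqref{eq:identity}, any plan $z$ for $h$ that costs at most $y_h+\tau_h$ satisfies
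\[
\sum_{i\in h}u^i(z^i)\le\sum_{i\in h}\pi^i_h(z^i-x^i)\le\tau_h-a_h .
\]
Hence $a_h\le\tau_h$ if $h$ is weakly blocking at $\tau_h$, and $a_h<\tau_h$ if it is blocking.

Suppose that a permissible coalition blocks. Among the permissible paths given by Lemma~\ref{lem:paths}(i), let $\rho$ be one that contains a blocking household. Then $a_h\le\tau_h$ along $\rho$, with at least one strict inequality. With zero transfers, this contradicts path consistency. With arbitrary transfers, it gives $\sum_\rho a_h<\sum_\rho\tau_h=0$, which contradicts path monotonicity.
\end{proof}

\subsection{Proof of Proposition \ref{prop:weak}}

\begin{proof}
For necessity, repeat the argument with $\varepsilon=0$. Then $a_h=b_h$, so \eqref{eq:sign} is trivial. In \eqref{eq:block}, the inequality $\tau_h>a_h$ now forces $\delta>0$, so weak monotonicity is enough. For sufficiency, the same utilities are weakly monotone because each $\pi^i_h$ is nonnegative and nonzero, and the rest is unchanged.

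For the last assertion, let $k=K=1$ and let all market prices equal one. Take two non-committed couples with aggregate bundles $(2,1)$ and $(2,2)$ and incomes $3$ and $4$. Give each of the two other pairs income $4$, and each single income $1$. With equal splits and $\varepsilon=0$, every weight is nonnegative. By the first part, weakly monotone utilities rationalize the data in both senses. With strictly positive personalized prices and any split, however, the weights of the two other pairs sum to less than $4+2+2-8=0$. One of these edges is then a permissible path of negative weight, so both conditions fail.
\end{proof}

\end{document}
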